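# Exact price equilibria in a ride-hailing duopoly with highly patient drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walunj, Singhal, Nair and Kavitha study two symmetric ride-hailing platforms whose passengers split according to blocking probability. They find symmetric equilibria in the limit where the driver abandonment rate β is zero. We describe all Nash equilibria of the actual game, for every driver-passenger ratio and all sufficiently small β > 0, assuming a strictly concave, twice continuously differentiable price sensitivity function.

When drivers are scarce, there is exactly one equilibrium. It is pure, and we determine its price up to $o(\sqrt\beta)$. At intermediate ratios, all equilibria are mixed and lie within $\exp(-c/\beta)$ of one another, and their distance from the limiting equilibrium has exact order $\beta\log(1/\beta)$. When drivers are abundant and the price sensitivity follows a power law near zero, all equilibrium prices have a Pareto limit law after an explicit rescaling.

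**Keywords:** ride-hailing platforms, two-sided queues, Wardrop equilibrium, Nash equilibrium, Bertrand–Edgeworth competition

## 1 Introduction

A ride-hailing platform that lowers its fare attracts passengers, but it also drains its pool of waiting drivers. Walunj, Singhal, Nair and Kavitha [1] model this trade-off as a pricing game between two queueing systems, in which waiting drivers abandon at rate β. The payoffs have no closed form, so they pass to the *infinite driver patience* (IDP) regime β = 0.

Their main result, Theorem 3 of [1], distinguishes three ranges of the driver-passenger ratio ρ. In these ranges it gives a pure Nash equilibrium (NE), a mixed NE, and an ε-NE, respectively. For ρ < 1 they also show that the limiting equilibria are ε-NE when β is small.

These results do not determine the exact equilibria at any β > 0. The limiting payoffs are discontinuous, so the equilibria of the actual game cannot be read off by continuity. We analyse them directly, allowing asymmetric and mixed strategies. Our contributions hold for fixed model parameters, a twice continuously differentiable price sensitivity function, and all sufficiently small β > 0.

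- In the first range, including its endpoint, the game has exactly one NE, and it is pure. Existence of a pure NE was suggested by numerical experiments in [1]. We also compute the $\sqrt\beta$ term of the price.
- In the second range, any two NE are exponentially close in $1/\beta$. Each is at distance $\Theta(\beta\log(1/\beta))$ from the mixed NE of [1]. If the price cap does not bind, we find the first-order term of the revenue, and it is positive. If the price sensitivity is analytic, every NE uses finitely many prices, but exponentially many.
- In the third range, under a power-law assumption at price zero, no NE is pure. We find the asymptotic revenue, with its constant, and the limit law of the rescaled prices.

Section 2 describes the model. Section 3 states the main theorem, Section 4 compares it with the IDP results, and Section 5 lists what remains open. All proofs are in the appendices.

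### Literature Review

The closest work is [1]. Its authors develop their notion of an equilibrium cycle further in [2]; we consider only Nash equilibria.

The IDP game is a Bertrand–Edgeworth duopoly with capacities equal to the driver arrival rate and efficient rationing. Its equilibria are classical [3, 4, 5], and extensions to more sellers are studied in [6]. Our stability argument is a quantitative form of the undercutting and no-gap arguments of that literature. The Pareto law in the third range is the price distribution of Varian's model of sales [7] with a vanishing captive segment.

Allon and Gurvich [8] study competing many-server providers through fluid games, diffusion games and ε-NE. We use a local game of their diffusion type to obtain exact equilibria. The normal hazard rate enters as it does in the analysis of queues with abandonment [9].

Ewerhart [10] compares all equilibria of slightly noisy contests with the equilibrium of the all-pay auction, which is the analogous question for contests. The use of analyticity to obtain finite supports goes back to Karlin [11], and was applied to price competition by Sinitsyn [12]. These works do not cover the present payoffs or give the rates proved here.

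## 2 Model and Preliminaries

The model is that of [1], with blocking probability as the quality of service (QoS) metric. The letters $c,C$ denote positive constants that depend only on the model parameters other than β, and may change from line to line. The letter $e$ is always an arrival rate.

### 2.1 Passengers and drivers

Passengers arrive at total rate Λ. Platform $i\in\{1,2\}$ posts a price $\phi_i\in[0,\phi_h]$. A passenger who finds a waiting driver accepts the price with probability $f(\phi_i)$. We assume the following.

**A.1** The function $f$ is strictly concave, strictly decreasing and twice continuously differentiable on $[0,\phi_h]$.

**A.2** We have $0<f\le 1$ and $f(0)=1$.

These are the assumptions of [1], with one more derivative. Only when $\rho\ge1$ do we also use the following condition, which holds for every real-analytic $f$ satisfying A.1–A.2.

**A.3** There are $a>0$ and $\ell\ge1$ such that $1-f(\phi)\sim a\phi^\ell$ as $\phi\downarrow0$.

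Drivers join each platform's queue at effective rate $e$, and we put $\rho=e/\Lambda$ and $\tau=\sqrt{\beta/e}$. Suppose that passengers who accept the price arrive at rate $x$. By [1, Lemma 1], the number $N$ of waiting drivers has stationary law
$$\pi_n\propto\prod_{j=1}^n\frac{e}{x+j\beta}.$$
Define
$$U(x)=\pi_0,\qquad A=1-U,\qquad J=A/U,\qquad T(x)=xA(x),\qquad \kappa=-AT'/A'.$$
Thus $U$ is the probability of finding no driver, and $T$ is the rate of rides. The function $U$ increases from $\exp(-e/\beta)$ to 1. Define $\psi$ on $(-\infty,1)$ by
$$\psi(U(x))=e-T(x),\qquad \psi(u)=e\ \text{ for }u\le U(0).$$
Finally, with Φ the standard normal distribution function, put
$$h=\Phi'/\Phi,\qquad k(z)=z+h(z),\qquad \chi=\frac1{hk}-1 .$$
The function χ increases from 0 to ∞ on $\mathbb R$ (Lemma 6).

**Lemma 1.**

1. The function ψ is nonincreasing. For $0<u<1$,
$$\psi(u)\le\min\Big\{e,\ \frac{\beta(1-u)}u,\ 3\sqrt{e\beta\log(2/u)}\Big\}.$$
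For $3\tau\le u<1$, we have $\psi(u)\ge\frac{\beta(1-u)}{u}\big(1-\frac{2\tau^2}{u^2}\big)$.
2. We have $T(x)\ge\min\{x,e\}-\sqrt{\beta x}$. For $x\le e$, we have $U(x)\le2\exp\big(-\frac{(e-x)^2}{2e\beta}\big)$.
3. The function $J$ is log-convex, and κ is positive and nonincreasing.
4. Put $x=e(1-\tau z)$. As $\beta\to0$,
$$U/\tau\to h,\qquad (e-T)/(e\tau)\to k,\qquad \kappa/e\to\chi$$
in $C^2$ on compact sets of $z$. For small β and $0\le x'\le x\le e$, we have $J(x')\ge J(x)\exp(c(x-x')/\tau)$.

### 2.2 Passenger split and the pricing game

Write $f_i=f(\phi_i)$. If platform $i$ receives passengers at rate $\lambda_i$, it serves each with probability $f_iA(x_i)$, where $x_i=\lambda_if_i$. The Wardrop split $\lambda_1+\lambda_2=\Lambda$ makes these two probabilities as close as possible.

Call a platform *active* if $\lambda_i>0$. Active platforms have a common service probability $s$, and an inactive platform has $f_iA(0)\le s$. The ride rates $q_i=T(x_i)=\lambda_is$ therefore satisfy
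$$q_i=e-\psi(1-s/f_i),\qquad q_1+q_2=\Lambda s. \tag{1}$$
Let $q(\phi,y)$ be the ride rate of a platform that charges φ against $y$. Its payoff is $\mathcal M(\phi,y)=\phi\, q(\phi,y)$. Let $\mathcal E(\phi)=\phi|f'(\phi)|/f(\phi)$, an increasing function of φ.

**Lemma 2.** The function $q$ is continuous, nonincreasing in its first argument and nondecreasing in its second. For $y\le\phi$, put $g=g(\phi,y)=1-f(\phi)/f(y)$ and $\xi_\phi=U(\Lambda f(\phi)/2)$. Then the following hold.

1. The platform charging φ receives passengers at rate at most $\Lambda/2$, and $q(\phi,y)\le q(\phi-y,0)$.
2. We have
$$\Lambda f(\phi)(1-\xi_\phi)-e\le q(\phi,y)\le(\Lambda f(\phi)-e+\psi(g))^+,$$
$$q(y,\phi)\ge\min\{e-\psi(g),\,T(\Lambda f(y))\}.$$
3. If $\Lambda f(\phi)A(0)\ge e$, both platforms are active and $f(\phi)(1-\xi_\phi)\le s\le f(\phi)$. Moreover, for some $u\in[g,g+\xi_\phi]$,
$$q(y,\phi)=e-\psi(u),\qquad q(\phi,y)=\Lambda s-e+\psi(u).$$
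4. At every price pair, the one-sided derivatives of $\mathcal M(\phi_1,\phi_2)$ in $\phi_1$ have the form
$$q_1-\mathcal E(\phi_1)\mu,\qquad \mu=\frac{\kappa_1(\Lambda s+\kappa_2)}{\Lambda s+\kappa_1+\kappa_2}. \tag{2}$$
Here $\kappa_i=\kappa(x_i)$ if $i$ is active, and $\kappa_i\in\{0,\kappa(0)\}$ otherwise.

### 2.3 The IDP regime

Following [1], let
$$\phi_b=\max\{\phi\in[0,\phi_h]: f(\phi)+2\phi f'(\phi)\ge0\},\qquad m(\phi)=\phi(\Lambda f(\phi)-e).$$
When $f(\phi_h)\le2\rho\le1$, let $\phi_0=f^{-1}(2\rho)$.

Suppose $f(\phi_b)/2<\rho<1$. Let $\phi_R$ maximize the strictly concave function $m$ on $[0,\phi_h]$, and put
$$v^*=m(\phi_R),\qquad\phi_L=v^*/e,\qquad D(\phi)=2e-\Lambda f(\phi).$$
The mixed NE in [1, Theorem 3] has payoff $v^*$ and distribution function
$$F^*(\phi)=\frac{e\phi-v^*}{\phi D(\phi)},\qquad \phi\in[\phi_L,\phi_R].$$

## 3 Duopoly with a positive abandonment rate

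An NE is a pair $(\sigma_1,\sigma_2)$ of probability measures on $[0,\phi_h]$. We write $F_i$ for their distribution functions, $v_i$ for the payoffs, and $\|\cdot\|$ for the supremum norm. An NE exists for every β > 0. By monotonicity of $q$, the security value of either platform is
$$\underline v=\max_\phi\mathcal M(\phi,0).$$

**Theorem 1.** Fix $e,\Lambda$ and $f$ satisfying A.1–A.2. The following hold for all sufficiently small β > 0. All limits are as $\beta\to0$, uniformly over the NE.

**(1)** Suppose $\rho\le f(\phi_b)/2$. The game has exactly one NE, and it is pure and symmetric. If $\rho<f(\phi_h)/2$, its price is $\phi_h$. Otherwise its price is
$$\phi_0+\frac{2\rho\,\hat z}{|f'(\phi_0)|}\sqrt{\beta/e}+o(\sqrt\beta).$$
Here $\hat z=z^*$ if $\phi_0<\phi_h$, and $\hat z=\min\{z^*,0\}$ if $\phi_0=\phi_h$, where $z^*$ is the unique solution of
$$\frac1{\chi(z^*)}+\frac1{2+\chi(z^*)}=\mathcal E(\phi_0).$$

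**(2)** Suppose $f(\phi_b)/2<\rho<1$.

- **(a)** Any two NE satisfy $\|F_i-F'_j\|+|v_i-v'_j|\le\exp(-c/\beta)$ for all $i,j$. Every atom of an equilibrium strategy has mass at most $\exp(-c/\beta)$.
- **(b)** Every NE satisfies $|v_i-v^*|\le C\beta\log(1/\beta)$ and
$$c\,\beta\log(1/\beta)\le\|F_i-F^*\|\le C\beta\log(1/\beta).$$
- **(c)** If $\phi_R<\phi_h$, then $v_i=v^*+\Gamma\beta+o(\beta)$, where
$$\Gamma=\phi_R\int\frac{f(\phi_R)}{f(y)-f(\phi_R)}\,dF^*(y)\in(0,\infty).$$
- **(d)** If $f$ is real-analytic on $[0,\phi_h]$, every equilibrium strategy has finite support, with at least $\exp(c/\beta)$ points.

**(3)** Suppose $\rho\ge1$ and A.3 holds. Then $v_i/\underline v\to1$, and
$$\sup_{z>0}\big|F_i(z\underline v/\Lambda)-(1-1/z)^+\big|\to0 .$$
Moreover,
$$\underline v\sim\begin{cases}\sqrt{e\beta}\,\Big(\dfrac{\sqrt{\beta/e}}{a}\Big)^{1/\ell}\displaystyle\max_{z>0}z\,h(z)^{1/\ell},&\rho=1,\\[3mm] \dfrac{\ell\beta}{\exp(1)\log\rho}\Big(\dfrac1a\sqrt{\dfrac{\beta}{2\pi\Lambda}}\Big)^{1/\ell}\exp\Big(-\dfrac{\Lambda(\rho-1-\log\rho)}{\ell\beta}\Big),&\rho>1.\end{cases}$$

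The three parts can be interpreted as follows.

- In part (1), both driver queues are critically loaded, which produces the scale $\sqrt\beta$. The proof does not assume concave payoffs. It controls the lowest and highest equilibrium prices through two inequalities for the normal hazard rate.
- In part (2), the cheaper platform loses drivers at a rate of about $\beta(1-g)/g$, where $g$ is the price gap of Lemma 2. The passengers it cannot serve go to its rival. This accounts for Γ > 0, and the singularity at $g=0$ accounts for the logarithm.
- In part (3), even a platform with all the passengers occasionally runs out of drivers. A slightly dearer rival therefore keeps a small captive demand, which fixes the revenue.

## 4 Comparisons

Theorem 1 strengthens each part of [1, Theorem 3] and of its ε-NE counterpart, by replacing approximate equilibria with a description of all exact ones. Parts (2a) and (3) exclude pure strategies, which gives the following.

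**Corollary 1.** Assume A.1–A.2, and A.3 if $\rho\ge1$. For all sufficiently small β > 0, a pure NE exists if and only if $\rho\le f(\phi_b)/2$.

Two features are invisible in the IDP regime. First, by (2c), a little driver impatience strictly raises both platforms' equilibrium revenue when the cap does not bind. Second, the ε-NE of [1] for $\rho\ge1$ is a common small price, whereas exact equilibrium prices are dispersed, with a heavy-tailed limit.

Consider the example $f(\phi)=1-(a_0\phi)^2$ of [1], with $1/\sqrt3<a_0\phi_h<1$. All our assumptions hold.

- For $\rho\le2/5$, the NE is unique and pure.
- For $2/5<\rho<1$, all of (2a)–(2d) apply.
- At $\rho=1$, revenue has order $\beta^{3/4}$.
- For $\rho>1$, revenue has order $\beta^{5/4}\exp(-\Lambda(\rho-1-\log\rho)/(2\beta))$.

## 5 Concluding Remarks

We have described all Nash equilibria of the duopoly of [1] for small positive β. In the two mixed ranges we do not prove exact uniqueness. We prove uniqueness up to an exponentially small error for ρ < 1, and uniqueness of the rescaled limit for ρ ≥ 1.

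The admissible range of β depends on ρ, and we claim no uniformity near the thresholds. We also do not treat asymmetric platforms, more than two platforms, or the pick-up time metric of [1].

## Appendix A: Proofs related to Section 2

**Proof of Lemma 1.** Write $u=U(x)$. Summing the balance equations $(x+n\beta)\pi_n=e\pi_{n-1}$ with weights 1 and $n$ gives
$$T=e-\beta\,\mathbb EN,\qquad x\,\mathbb EN+\beta\,\mathbb EN^2=e(\mathbb EN+1).$$
The derivative $\partial_x\log\pi_n$ is strictly decreasing in $n$, so $\partial_x\mathbb EN<0$. Hence $T'>0$ and $\kappa>0$, and ψ is nonincreasing.

*Parts 1 and 2.* The ratios $\pi_{n+1}/\pi_n$ decrease, so $\mathbb P(N\ge n)\le(1-u)^n$. Thus $\mathbb EN\le(1-u)/u$ and $\mathbb EN^2\le2/u^2$.

The first bound gives $\psi(u)\le\beta(1-u)/u$. It also gives $(e-T)(x-T)\le\beta x$, which yields the bound on $T$. Inserting $x\le e/(1-u)$ and $\mathbb EN^2\le2/u^2$ into the second balance identity gives the lower bound on ψ. Here we use $3\tau>U(0)$.

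For $x\le e$, put $d=(e-x)/\beta$ and $n=\lfloor d\rfloor$. Then
$$\log\frac1u\ge\sum_{j=1}^n\log\frac e{x+j\beta}\ge\frac\beta e\sum_{j=1}^n(d-j)\ge\frac{\beta d(d-1)}{2e}\ge\frac{(e-x)^2}{2e\beta}-\frac12 .$$
This proves the bound on $U$. For every $x\ge0$ it follows that
$$\psi(u)\le(e-x)^++eu\le\sqrt{2e\beta\log(2/u)}+eu.$$
Using this for $u\le\tau$, and $\psi(u)\le\beta/u$ for $u\ge\tau$, gives the square-root bound. The upper bounds extend to $u<U(0)$ by monotonicity.

*Part 3.* Expanding the exponential and integrating termwise shows that
$$J(x)=\tau^{-2}\int_0^1\exp(t/\tau^2)(1-t)^{x/\beta}\,dt. \tag{3}$$
With $w=-\log(1-t)$, this becomes $\int_0^\infty\exp(-xw/\beta)\varrho(w)\,dw$, where ϱ is log-concave. Hence $J$ is log-convex.

A random variable with a log-concave density on $[0,\infty)$ has second moment at most twice its squared mean [13]. Therefore $JJ''\le2J'^2$, which says that the increasing function $1/J$ is convex. So $\kappa=1/(1/J)'-T$ is nonincreasing.

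*Part 4.* Substituting $t=\tau w$ in (3) gives
$$\tau J(e(1-\tau z))\to\int_0^\infty\exp(zw-w^2/2)\,dw=1/h(z).$$
For complex $z$ in a bounded set and small τ, the integrand is dominated by $\exp(w\operatorname{Re}z-w^2/4)$. So all derivatives converge locally uniformly.

The three limits follow, using $(e-T)/(e\tau)=z+(1-\tau z)U/\tau$ and $h'=-hk$. In particular $-J'(e)/J(e)\ge c/\tau$. Log-convexity gives the last assertion. ∎

**Proof of Lemma 2.** In (1), each $q_i$ is nonincreasing in $s$ and nondecreasing in $f_i$. So $s$ is the unique root of (1), and it is continuous and nondecreasing in each $f_i$. Raising $f_1$ lowers $q_2$ and raises $q_1=\Lambda s-q_2$. This proves continuity and monotonicity.

Let platform 1 charge $\phi\ge y$. Then $q_1\le q_2$, so $\lambda_1\le\Lambda/2$.

Divide both $f_i$ by $f(y)$, and write the new root as $\tilde s/f(y)$. Then $\tilde s$ solves (1) with the original $f_i$ and with Λ replaced by $\Lambda/f(y)$. Hence $\tilde s\le s$, and the ride rates do not decrease. Concavity gives
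$$f(\phi)\le f(y)+f(\phi-y)-1\le f(y)f(\phi-y).$$
Part 1 follows by monotonicity.

In all cases $s\ge f(\phi)A(x_1)\ge f(\phi)(1-\xi_\phi)$. If platform 1 is active, then $s=f(\phi)A(x_1)$, and
$$1-s/f(y)=g+(1-g)U(x_1)\in[g,g+\xi_\phi].$$
If it is inactive, then $\Lambda f(\phi)A(0)\le\Lambda s=T(\Lambda f(y))<e$. Parts 2 and 3 follow.

Finally, ψ is piecewise $C^1$, and the one-sided differentials of (1) are
$$dq_i=\kappa_i(d\log f_i-d\log s),\qquad dq_1+dq_2=\Lambda s\,d\log s.$$
Solving with $df_2=0$ gives part 4. ∎

## Appendix B: Proofs related to Section 3

The payoffs are continuous. Glicksberg's fixed point theorem [14], applied to the common best-reply correspondence, therefore gives a symmetric NE. In any NE, every support point is a best reply, and $v_i\ge\underline v>0$.

Throughout, $\{i,j\}=\{1,2\}$. If $t\in\operatorname{supp}\sigma_i$ and $0<t'<t$, comparing the payoffs at $t$ and $t'$ gives the *undercutting inequality*
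$$\sigma_j(B)\inf_{y\in B}\,[q(t',y)-q(t,y)]\le v_i\Big(\frac1{t'}-\frac1t\Big) \tag{4}$$
for every Borel set $B$. Here we use that $q(t',y)\ge q(t,y)$ for all $y$.

### B.1 Proof of Theorem 1(1)

Use the increasing price coordinate $p$ defined by $f(\phi)=2\rho(1-\tau p)$. For fixed β, formula (2) is bounded, so we may take one-sided derivatives under the integral in $\sigma_j$.

*Step 1: the lowest price.* Let $t$ be the lowest point of the two supports. Suppose $t<\phi_h$ and $p(t)\le-K$, and label its owner 1. Against every $y\ge t$, we have $x_1\ge\Lambda f(t)/2\ge e(1+\tau K)$. For small β this gives
$$q_1\ge e/2,\qquad \mu\le\kappa_1\le2e\chi(-K).$$
Fix $K$ large. Then (2) is positive, so raising the price is profitable, a contradiction.

If $\rho<f(\phi_h)/2$, every price has $p\le-K$ for small β, so the only NE is $(\phi_h,\phi_h)$. From now on assume $\rho\ge f(\phi_h)/2$. Then all support points have $p\ge-K$.

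Put $\mathcal E_0=\mathcal E(\phi_0)$. If $\phi_0<\phi_h$, then $\phi_b\le\phi_0<\phi_h$, so $\mathcal E_0\ge\mathcal E(\phi_b)=1/2$.

*Step 2: the highest price.* We show that $p$ is bounded above on the supports. This is immediate if $\phi_0=\phi_h$. Otherwise let $t$ be the highest point, label its owner 1, and suppose that $p=p(t)$ is large. Consider a rival price $y$ in the support at which platform 1 is active.

Since κ is nonincreasing, for $x<x'$ we have
$$T(x')-T(x)\le\kappa(x)\log\frac{A(x)}{A(x')}. \tag{5}$$
First take $x=e(1-\tau p)\ge x_1$ and $x'=e(1-\tau p/2)$. By Lemma 1(4), $u':=U(x')\le C\tau\exp(-cp)$. The left side of (5) is at least $e(\tau p/2-u')$, and the logarithm is at most $2u'$. Hence $\kappa_1/e\ge\exp(cp)$ for large $p$.

Next take $U(x)=u\ge3\tau$ and $U(x')=2u/(1+u)$. Lemma 1(1) and (5) give $\kappa(x)\ge\beta(1-u)/(4u^2)$. For the rival,
$$U(x_2)\le U(x_1)+g(t,y)\le C\tau p,\qquad U(x_2)\le U(\Lambda)\le1-c.$$
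Using monotonicity of κ when $U(x_2)<3\tau$, we obtain $\kappa_2/e\ge c/p^2$.

Since $q_1\le e$ and $\Lambda s\ge2q_1$, it follows that
$$\frac{q_1}\mu=\frac{q_1}{\kappa_1}+\frac{q_1}{\Lambda s+\kappa_2}\le\exp(-cp)+\frac1{2+c/p^2}<\frac12\le\mathcal E(t)$$
once $p$ exceeds a constant $K'$. So (2) is negative.

Where platform 1 is inactive, its payoff is zero and the left derivative is nonpositive. It is active with positive probability because $v_1>0$. Lowering the price is therefore profitable. Thus both supports lie in $-K\le p\le K'$.

*Step 3: the local game.* Write $x_i=e(1-\tau z_i)$. The equations for an interior Wardrop split are
$$p_1+(1-\tau p_1)\frac{U(x_1)}\tau=p_2+(1-\tau p_2)\frac{U(x_2)}\tau,\qquad\sum_i\frac{p_i-z_i}{1-\tau p_i}=0 .$$
By Lemma 1(4), they converge locally in $C^2$ to
$$p_1+h(z_1)=p_2+h(z_2),\qquad z_1+z_2=p_1+p_2. \tag{6}$$
We have $h'<0$, and $h$ decreases from ∞ to 0. So (6) has a unique solution, which is nondegenerate.

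Let $G_\beta(p_1,p_2)$ be (2) divided by $e$. The implicit function theorem and Lemma 1(4) show that, locally in $C^1$,
$$G_\beta\to1-\frac{\mathcal E_0}{S},\qquad S(p_1,p_2)=\frac1{\chi(z_1)}+\frac1{2+\chi(z_2)}. \tag{7}$$
On the diagonal $z_1=z_2=p$. So $S(p,p)$ has a negative derivative, equals $\mathcal E_0$ at $p=z^*$, and equals $1/2$ where $\chi(p)=1+\sqrt5$.

**Lemma 3.** We have $\partial_2S>0$ wherever $p_1\le p_2$ and $\chi(p_1)\le1+\sqrt5$. We have $\partial_1S<0$ wherever $S\ge1/2$.

*Proof.* Let $R=d\log\chi/dk$ and $W=R\chi/(2+\chi)^2$. Subscripts denote evaluation at $z_i$. We have $dh=-dk/\chi$, and (6) gives
$$k_1+k_2=2(p_1+h_1)=2(p_2+h_2).$$

Raising $p_2$ gives $dk_2>0$ and $dk_1=-\frac{\chi_1}{2+\chi_1}dk_2$. Hence
$$dS=\Big(\frac{R_1}{2+\chi_1}-W_2\Big)dk_2 .$$
In particular, $z_1$ decreases in $p_2$, so $z_1\le p_1$ when $p_1\le p_2$. By Lemma 6, the bracket is then at least $\sqrt{7/2}/(3+\sqrt5)-1/\sqrt8>0$.

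Similarly, raising $p_1$ gives $dk_1>0$ and
$$dS=\Big(-\frac{R_1}{\chi_1}+\frac{\chi_2W_2}{2+\chi_2}\Big)dk_1.$$
If $S\ge1/2$, then $1/\chi_1\ge\chi_2/(2(2+\chi_2))$. The bracket is negative because $R_1/2>W_2$, again by Lemma 6. ∎

*Step 4: conclusion.* We have $\chi(\hat z)\le1+\sqrt5$. This follows from $\mathcal E_0\ge1/2$ if $\phi_0<\phi_h$, and from $\chi(0)=\pi/2-1$ otherwise.

Take NE along a sequence $\beta\to0$ for which the lowest and highest support points converge, in the coordinate $p$, to $\underline p$ and $\bar p$.

Suppose $\underline p<\hat z$. Lemma 3 gives $S(\underline p,p_2)\ge S(\underline p,\underline p)>\mathcal E_0$ for all $p_2\ge\underline p$. By (7), raising the lowest price is profitable for small β. Hence $\underline p\ge\hat z$.

If $\phi_0=\phi_h$ and $z^*>0$, the same argument shows that the lowest price cannot be below $\phi_h$ for small β. This case is finished. In all remaining cases $\hat z=z^*$ and $\mathcal E_0\ge1/2$.

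Suppose $\bar p>z^*$, and let $z^*\le p_2\le\bar p$. We have $S(p_2,p_2)\le\mathcal E_0$, strictly if $p_2>z^*$. By Lemma 3, $\partial_1S<0$ wherever $S=\mathcal E_0$. Therefore $S(\bar p,p_2)<\mathcal E_0$, and lowering the highest price is profitable for small β. So the supports of all NE shrink to $z^*$, which gives the price expansion.

At $(z^*,z^*)$ we have $\partial_2S>0$ and $\partial_1S+\partial_2S<0$. On a small fixed square around this point, and for small β, it follows that
$$\partial_1G_\beta\le-b,\qquad|\partial_2G_\beta|\le b'<b$$
for some constants $b,b'$. Expected payoffs are strictly concave in the price there, so every NE is pure.

Suppose there are two NE, $(p_1,p_2)$ and $(p_1',p_2')$. After relabelling, $p_1-p_1'\ge|p_2-p_2'|$ and $p_1>p_1'$. Optimality gives $G_\beta(p_1,p_2)\ge0\ge G_\beta(p_1',p_2')$, also when $p_1$ is at the cap. This contradicts the derivative bounds. The NE is therefore unique, and hence symmetric. ∎

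### B.2 Proof of Theorem 1(2)

We have $v^*>0$, so $\Lambda f(\phi_R)>e$. We also have $D(\phi_L)>0$. This is clear if $\rho\ge1/2$. Otherwise $\phi_0<\phi_b$, so $m'(\phi_0)>0$, which gives $\phi_R>\phi_0$ and $e\phi_0=m(\phi_0)<v^*$. In either case $D(\phi_R)>0$, so $\phi_L<\phi_R$.

On $[\phi_L,\phi_R]$, the density of $F^*$ is
$$\frac{e(1-F^*)+m'F^*}{\phi D}. \tag{8}$$
It is bounded, and it is bounded away from zero near $\phi_L$.

Extend $f$ linearly a little beyond $\phi_h$. This only serves to define $q$ there; prices remain capped. Choose $\gamma>0$ so that $\mathcal I=[\phi_L-2\gamma,\phi_R+2\gamma]$ lies in $(0,\infty)$ and $e<\Lambda f<2e$ on $\mathcal I$. Put
$$\mathcal I_0=[\phi_L-\gamma,\phi_R+\gamma]\cap[0,\phi_h],\qquad L_\beta=\beta\log(1/\beta).$$
By Lemma 1(2), $\xi_\phi\le\xi:=\exp(-c/\beta)$ for all $\phi\ge\phi_L-2\gamma$. Lemma 2(3) applies on $\mathcal I$, where $g(\phi,y)$ is comparable to $\phi-y$.

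**Lemma 4.** For small β, every NE satisfies $v_i\ge v^*-C\xi$ and is supported in $\mathcal I_0$.

*Proof.* By Lemma 2(2), the price $\phi_R$ guarantees $v^*-C\xi$. Since $\mathcal M(\phi,y)\le e\phi$, no support point lies below $\phi_L-C\xi$.

Suppose the highest support point $t\in\operatorname{supp}\sigma_i$ exceeds $\phi_R+\gamma$, and fix a small $r>0$. For $y\in[t-r,t]$, Lemmas 1 and 2 give
$$q(t-2r,y)\ge\min\{e,\Lambda f(t)\}-o(1),\qquad q(t,y)\le\Lambda f(t)/2.$$
By (4), $\sigma_j([t-r,t])\le Cr$, with $C$ independent of $r$. For $y<t-r$, we have $q(t,y)\le(\Lambda f(t)-e)^++o(1)$. Thus
$$v_i\le m(\phi_R+\gamma)^++Cr+o(1).$$
For small $r$ this contradicts $v_i\ge v^*-C\xi$. ∎

Let $\delta=\exp(-c_0/\beta)$ and $\eta=4\sqrt{ec_0}$, where $c_0>0$ will be fixed in Lemma 5. Lemmas 1(1) and 2(3) show that, for small β and $\phi,y\in\mathcal I$,
$$|q(\phi,y)-e|\le\eta\ \ \text{if }y\ge\phi+\delta,\qquad|q(\phi,y)-e+D(\phi)|\le\eta\ \ \text{if }y\le\phi-\delta. \tag{9}$$
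We require $\eta\le\min_{\mathcal I}D/4$. Since $q(t,y)\le e-D(t)/2$ for $y\le t$, inequality (4) with $t'=t-2r$ gives
$$\sigma_j([t-r,t])\le Cr\qquad(t\in\operatorname{supp}\sigma_i,\ r\ge\delta). \tag{10}$$
For $r\ge\gamma/2$ this bound is trivial. Its constant does not depend on $c_0$.

**Lemma 5.** There is a choice of $c_0$ for which the following holds for small β. Let $\bar F$ be a distribution supported in $\mathcal I_0$, and let $\bar v$ and $\theta,L\ge0$ be numbers such that:

- every interval of length $r$ has $\bar F$-mass at most $L(r+\delta)$;
- $\int\mathcal M(\phi,y)\,d\bar F(y)$ is at most $\bar v+\theta$ on $\mathcal I_0$, and at least $\bar v-\theta$ on $\operatorname{supp}\bar F$.

Then every NE satisfies $\|F_i-\bar F\|+|v_i-\bar v|\le C(\theta+(L+1)\delta)$.

*Proof.* Put
$$\Delta_j=F_j-\bar F,\qquad d_i=v_i-\bar v,\qquad\epsilon=\max_j\|\Delta_j\|,\qquad\omega=\theta+(L+1)\delta+\eta\epsilon.$$
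The constants in this proof do not depend on $c_0$.

For $\phi\in\mathcal I_0$, integration by parts gives
$$\int q(\phi,y)\,d\Delta_j(y)=-\int_{\mathcal I}\Delta_j(y)\,d_yq(\phi,y).$$
By (9), the positive measure $d_yq(\phi,y)$ has mass within $2\eta$ of $D(\phi)$ on $[\phi-\delta,\phi+\delta]$. It has mass at most $4\eta$ on the rest of $\mathcal I$. On the short interval,
$$\Delta_j(\phi-\delta)-3L\delta\le\Delta_j(y)\le\Delta_j(\phi+\delta)+3L\delta.$$
Hence
$$-D(\phi)\Delta_j(\phi+\delta)-C\omega\le\int q(\phi,y)\,d\Delta_j(y)\le-D(\phi)\Delta_j(\phi-\delta)+C\omega .$$
Combining this with the best-reply conditions, and using (10) for the second line, gives
$$\phi D(\phi)\,\Delta_j(\phi+\delta)\ge-d_i-C\omega\qquad(\phi\in\operatorname{supp}\bar F), \tag{11}$$
$$\phi D(\phi)\,\Delta_j(\phi)\le-d_i+C\omega\qquad(\phi\in\operatorname{supp}\sigma_i). \tag{12}$$

Applying (11) at the top of $\operatorname{supp}\bar F$ gives $d_i\ge-C\omega$ for both $i$.

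For arbitrary $t$, apply (11) at the largest point of $\operatorname{supp}\bar F$ not exceeding $t-2\delta$. This gives
$$F_j(t-)\ge\bar F(t)-C(d_i^++\omega). \tag{13}$$
If there is no such point, then $\bar F(t)\le3L\delta$ and (13) still holds.

Now let $i$ own the highest point of the two equilibrium supports. There $\Delta_j\ge0$, so (12) gives $d_i\le C\omega$. At $t_j=\min\operatorname{supp}\sigma_j$, inequality (13) then gives $\bar F(t_j)\le C\omega$, so $\Delta_i(t_j)\ge-C\omega$. Applying (12) at $t_j$, with the players exchanged, gives $d_j\le C\omega$.

Thus $|d_1|,|d_2|\le C\omega$. Inequalities (12) and (13) now verify the hypotheses of Lemma 7, so $\epsilon\le C\omega$. Choose $c_0$ so that $C\eta\le1/2$, and absorb the term $C\eta\epsilon$ into the left side. ∎

*Proof of (a).* Fix a symmetric NE, with distribution function $F$ and payoff $v$. Apply (10) at the highest support point in a given interval. This shows that $F$ satisfies the hypotheses of Lemma 5 with $L=C$ and $\theta=0$. So every NE is within $C\delta$ of this one, and all atoms have mass at most $C\delta$. It now suffices to prove (b) and (c) for $(F,v)$.

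*Proof of (b).* The density (8) is bounded, and $\int_0^1\psi\le CL_\beta$. So Lemma 2(3) gives
$$\int\mathcal M(\phi,y)\,dF^*(y)=\phi\big(e-D(\phi)F^*(\phi)\big)+O(L_\beta)\qquad(\phi\in\mathcal I_0).$$
The main term is at most $v^*$, with equality on $[\phi_L,\phi_R]$. Lemma 5 with $\bar F=F^*$ proves both upper bounds.

For the lower bound, let $t=\min\operatorname{supp}F$. By Lemma 4 and the upper bound, $\phi_L-C\xi\le t\le\phi_L+CL_\beta$. For $y\ge t+\beta^{1/3}$ in the support, Lemmas 1(1) and 2(3) give $q(t,y)\le e-c\beta/(y-t)$. Therefore
$$et-v\ge c\beta\int_{y\ge t+\beta^{1/3}}\frac{dF(y)}{y-t}\ge c\beta\Big(\int_{y\ge t+\beta^{1/3}}\frac{dF^*(y)}{y-t}-C\beta^{-1/3}L_\beta\Big)\ge cL_\beta .$$
Since $v\ge v^*-C\xi$, we get $t\ge\phi_L+cL_\beta$. Hence $F^*(t)-F(t-)\ge cL_\beta$.

*Proof of (c).* Now $m'(\phi_R)=0$, so the density (8) is at most $C(\phi_R-y)$. In particular Γ is finite.

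Fix a small $r>0$. For every $y$ we have $q(\phi_R,y)\ge\Lambda f(\phi_R)-e-\Lambda\xi$. For $y\le\phi_R-r$ in $\mathcal I_0$, this bound improves by
$$\psi(g+\xi)=(1+o(1))\,\beta\,\frac{f(\phi_R)}{f(y)-f(\phi_R)},$$
uniformly in $y$. Integrate against $F$, use (b), and then let $r\downarrow0$. This gives $v\ge v^*+\Gamma\beta-o(\beta)$.

Conversely, let $t=\max\operatorname{supp}F$. Lemma 2(3) gives
$$v\le m(t)+t\int\psi(g(t,y))\,dF(y).$$
By (10), the interval $[t-\beta^2,t]$ contributes $O(\beta^2)$. On the remaining range the integrand is monotone and, by Lemma 1(1), at most $C\sqrt{L_\beta}$. Replacing $F$ by $F^*$ there costs $O(L_\beta^{3/2})=o(\beta)$. So
$$v\le m(t)+t\int_{y\le t}\psi(g(t,y))\,dF^*(y)+o(\beta). \tag{14}$$

The integral in (14) is $O(L_\beta)$. Also $m(t)\le v^*-c(t-\phi_R)^2$, because $m''\le2\Lambda f'$. Together with $v\ge v^*-C\xi$, this gives $|t-\phi_R|\le C\sqrt{L_\beta}$.

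The part of the integral over $[t-r,t]$ is therefore at most
$$C\int_0^r\psi(cw)\big(|t-\phi_R|+w\big)\,dw\le CL_\beta^{3/2}+Cr\beta .$$
The rest is at most $\beta\Gamma/\phi_R+o(\beta)$, by $\psi(g)\le\beta(1-g)/g$. Letting $r\downarrow0$ in (14) proves (c).

*Proof of (d).* Let $t=\max\mathcal I_0$. By Lemma 2(3), both platforms are active at every price pair in $[0,t]^2$. The split then solves the analytic equation
$$f(\phi)A(\lambda f(\phi))=f(y)A((\Lambda-\lambda)f(y)).$$
The difference of its two sides has a nonzero derivative in λ. So $\mathcal M$ is real-analytic on a neighbourhood of this compact square, and $\phi\mapsto\int\mathcal M(\phi,y)\,d\sigma_j(y)$ is real-analytic on $[0,t]$.

This function vanishes at 0, so it takes the value $v_i>0$ only finitely often. Hence $\operatorname{supp}\sigma_i$ is finite. The lower bound on its size follows from (a). ∎

### B.3 Proof of Theorem 1(3)

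Since $\Lambda\le e$, Lemma 1(4) gives $U(\Lambda)\to0$. Hence $U\sim1/J$ uniformly on $[0,\Lambda]$.

*Step 1: the security value.* Against the price 0, a platform's passenger rate $w$ moves continuously from $\Lambda/2$ to 0 as its price φ runs through $[0,\phi_h]$. When $w>0$, we have $f(\phi)A(wf(\phi))=A(\Lambda-w)$, and the payoff is $\phi wA(\Lambda-w)$. Thus
$$U(\Lambda-w)-U(w)\le1-f(\phi)\le U(\Lambda-w).$$
By Lemma 1(4), $U(w)/U(\Lambda-w)\to0$ uniformly for $w\le\Lambda/4$. So A.3 shows that the payoff is at most $(1+o(1))\,w\,(aJ(\Lambda-w))^{-1/\ell}$, with asymptotic equality for $w\le\Lambda/4$.

The logarithm of $w\,J(\Lambda-w)^{-1/\ell}$ is concave, by Lemma 1(3). We rescale it in two ways.

- If $\rho=1$, put $w=e\tau z$. Then $1/J(\Lambda-w)\sim\tau h(z)$.
- If $\rho>1$, put $w=\beta z$. Formula (3) reads
$$J(x)=(e/\beta)^{-x/\beta}\exp(e/\beta)\int_0^{e/\beta}u^{x/\beta}\exp(-u)\,du.$$
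For $x\le\Lambda<e$, the integral is asymptotic to the complete gamma integral. Stirling's formula gives
$$J(\Lambda-\beta z)\sim\rho^z\sqrt{2\pi\Lambda/\beta}\,\exp\big(\Lambda(\rho-1-\log\rho)/\beta\big).$$

After subtracting constants, the rescaled concave functions converge pointwise to $\log z+\ell^{-1}\log h(z)$ and to $\log z-\ell^{-1}z\log\rho$, respectively. Both limits tend to $-\infty$ at 0 and at ∞. So the maxima converge, and the maximizers have $w\to0$.

This proves the formulas for $\underline v$. In both cases $\underline v\to0$ and $\underline v^{\,\ell}\ge c\beta^\ell U(\Lambda)$.

*Step 2: a fixed relative discount wins the market.* Fix $r\in(0,1/4)$. We claim that, uniformly over $t\ge r\underline v/\Lambda$ and $y\le(1-r)t$,
$$q(t,y)=o(1),\qquad q(y,t)\ge\Lambda f(y)-o(1). \tag{15}$$
Concavity, A.3 and Step 1 give
$$g(t,y)\ge f(y)-f(t)\ge r(1-f(t))\ge c_r\beta^\ell U(\Lambda)$$
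for some $c_r>0$.

If the dearer platform is active, the cheaper one has $U(x)\ge g(t,y)$. Lemma 1(4) then forces $\Lambda-x=O(\tau\log(1/\beta))$. So, whether or not the dearer platform is active, the cheaper one receives passengers at rate $\Lambda-o(1)$. Its availability is at least $A(\Lambda)\to1$. This proves (15).

*Step 3: equilibrium payoffs.* Since $v_i\ge\underline v$ and $q\le\Lambda$, all support points are at least $\underline v/\Lambda$. The constants below do not depend on $r$.

By (15), and (4) with $t'=(1-2r)t$,
$$\sigma_j([(1-r)t,t])\le Crv_i/t\qquad(t\in\operatorname{supp}\sigma_i). \tag{16}$$
Let $t\in\operatorname{supp}\sigma_i$ be the highest point of the two supports. The deviation to $rt/2$ and (15) give $\sigma_j([rt,t])\le Cv_i/(rt)$. For $y\le rt$, Lemma 2(1) gives
$$q(t,y)\le q(t-y,0)\le\frac{\underline v}{(1-r)t}.$$
Split $v_i=t\int q(t,y)\,d\sigma_j(y)$ at $rt$ and $(1-r)t$. We obtain
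$$v_i\le\frac{\underline v}{1-r}+o(1)\frac{v_i}r+Crv_i .$$
As $r$ is arbitrary, $v_i\sim\underline v$ for this platform.

For either platform $i$ and any $t\in[\underline v/\Lambda,\phi_h]$, the deviation to $(1-r)t$ gives
$$v_i\ge(1-r)\,t\,(\Lambda f(t)-o(1))\,(1-F_j(t-)). \tag{17}$$
At $t=\min\operatorname{supp}\sigma_j$ we have $v_j\le\Lambda tf(t)$, so (17) gives $v_j\le(1+o(1))v_i$. Hence both payoffs are asymptotic to $\underline v$.

*Step 4: the limit law.* Put $\bar F(t)=(1-\underline v/(\Lambda t))^+$ for $t>0$, and $\bar F(t)=0$ otherwise. By (17),
$$F_j(t-)\ge\bar F(t)-Cr-o(1)\qquad\text{for all }t.$$
Here we use $f(t)\to1$ for $t\le\sqrt{\underline v}$, and $\underline v/t\to0$ for larger $t$.

For $t\in\operatorname{supp}\sigma_i$, (15) and (16) give
$$\underline v/t\le v_i/t\le\Lambda(1-F_j(t))+Cr+o(1).$$
Thus $F_j(t)\le\bar F(t)+Cr+o(1)$ on $\operatorname{supp}\sigma_i$. Apply Lemma 7 and let $r\downarrow0$. ∎

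## Appendix C: Additional proofs

**Lemma 6.** The function χ increases from 0 to ∞. On all of $\mathbb R$, the functions $R=d\log\chi/dk$ and $W=R\chi/(2+\chi)^2$ satisfy
$$R^2>7/2,\qquad0<W\le1/\sqrt8 .$$

*Proof.* We use the classical inequalities $-1<h'<0$ and $h''>0$ [15]. Since $h'=-hk$, they say that $0<hk<1$ and $k^2>1-hk$. In particular $k'=1-hk>0$, so we may use $k$ as the variable.

Put $t=1/\chi$, $P=1+t=1/(1-hk)$ and $Y=k^2P-1>0$. Direct differentiation gives
$$\frac{dt}{dk}=-\frac{PtY}k,\qquad\frac{dY}{dk}=kP(2-tY).$$
Hence
$$R=\frac{PY}k>0,\qquad R^2=\frac{P^3Y^2}{1+Y},\qquad\frac{d\log R}{dk}=\frac{2+Y-tY(1+2Y)}{kY}.$$

As $z\to-\infty$, the expansion $k=|z|^{-1}-2|z|^{-3}+10|z|^{-5}+O(|z|^{-7})$ gives $t\sim z^2$, $Y\sim2/z^2$ and $R\sim2|z|$. As $z\to\infty$, we have $R\sim z$, and $t\to0$ faster than any power of $1/z$.

So χ increases from 0 to ∞. At both ends $R\to\infty$ and $W\to0$. It therefore suffices to check each bound at critical points.

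At a critical point of $R$, we have $t=(2+Y)/(Y(1+2Y))$. With $X=Y(1+Y)$, this gives
$$R^2=\frac{8(1+X)^3}{X(1+4X)^{3/2}} .$$
The right side is minimized over $X>0$ where $2X^2-8X-1=0$, that is, at $X=2+3/\sqrt2$. Its value there is $3.566\ldots>7/2$.

At a critical point of $W$, we have $d\log R/dk=R(1-2t)/(1+2t)$. Equivalently,
$$\Big(t+\frac1{1+2t}\Big)Y^2+(t-1)Y-2=0 .$$
This quadratic in $Y$ has exactly one positive root. Its value at $Y=3/P$, multiplied by $P^2$, is
$$t^2+5t-5+\frac9{1+2t}\ge2\sqrt{45/2}-\frac{15}2>0.$$
Hence $Y<3/P$, so $R^2<9P^2/(P+3)$ and
$$W^2<\frac9{4+t}\Big(\frac{t(1+t)}{(1+2t)^2}\Big)^2 .$$
The fraction in parentheses is at most $1/4$ for all $t$, and at most $3/16$ for $t\le1/2$. Treating $t\ge1/2$ and $t\le1/2$ separately gives $W^2\le1/8$. ∎

**Lemma 7.** Let $F_1,F_2,\bar F$ be distribution functions, and let $\omega\ge0$. Suppose that, for both choices of $\{i,j\}=\{1,2\}$,
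$$F_j(t-)\ge\bar F(t)-\omega\ \text{ for all }t,\qquad F_j(t)\le\bar F(t)+\omega\ \text{ for }t\in\operatorname{supp}F_i .$$
Then $\|F_j-\bar F\|\le3\omega$ for $j=1,2$.

*Proof.* Only the upper bound on $F_j$ needs proof. Since $F_j$ is constant between support points, it suffices to take $t\in\operatorname{supp}F_j$.

If $\operatorname{supp}F_i$ has no point in $[t,\infty)$, then $1=F_i(t)\le\bar F(t)+\omega$, and we are done. Otherwise let $b$ be its first point there. The case $b=t$ is a hypothesis. If $b>t$, then
$$F_j(t)\le F_j(b)\le\bar F(b)+\omega\le F_i(b-)+2\omega=F_i(t)+2\omega\le\bar F(t)+3\omega .\qquad\blacksquare$$
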